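\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Kolmogorov--Arnold against translations of unknown size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhenzher constructed approximate Kolmogorov--Arnold representations that withstand adversarial translations of the hidden layer, given a bound $C$ on the translations before the inner functions are chosen. He asked whether this prior knowledge is needed. We prove that lacking it costs a power of $C$.
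For inner functions with values in $[0,1]$ and Lipschitz targets in $n$ variables, the error is at least of order $C^{1/n}$. Fix $k$ and let $n$ be large. If $C$ is known, we attain the error $O(C^{1/(n+n^{-k})})$ with $6(k+2)n^2$ summands. If $C$ is unknown, the same error requires $n^{k+2-o(1)}$ summands, and the error $O(C^{1/n})$ requires superpolynomially many. The lower bound holds for arbitrary continuous inner functions. It also shows that, with the classical $2n+1$ summands, the H\"older exponent of the outer functions misses the entropy bound $1/n$ by a constant factor.
\end{abstract}

\maketitle

\section{History and introduction}

Hilbert's 13th problem asks whether some functions of three variables are too complicated to be built from functions of two. In the continuous category, Arnold and Kolmogorov \cite{Arnold,Kolmogorov} showed that functions of one variable and addition already suffice. This is the Kolmogorov--Arnold representation theorem (KART; see Theorem~\ref{t:kar}). It can be read as a statement about a network with $2n+1$ hidden neurons, and it motivated Kolmogorov--Arnold Networks \cite{KAN}.

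The quantitative side of KART is less well understood. Entropy arguments going back to Vitushkin and Kolmogorov \cite{Vitushkin,Lorentz} show that the outer functions of Lipschitz targets cannot all have a H\"older exponent above $1/n$. Schmidt-Hieber \cite{SH} transfers smoothness to the outer function by using a discontinuous inner function. The constructive proof with continuous inner functions \cite{BG} works at doubly exponentially small scales and gives no H\"older estimate for the outer functions. Approximate versions \cite{Kurkova,IP,DS,SCTW} avoid these scales, but their number of summands grows with the accuracy.

Dzhenzher and Freedman \cite{DF} began the study of KART under attacks on the hidden layer. Dzhenzher \cite{Dzh} then gave an approximate representation in which one outer function withstands all translations of size at most $C$. Its inner functions depend on $C$, and its error contains a term $\frac{n}{m-n}\norm f$, where $m$ is the number of summands. So here too $m$ grows with the accuracy, as is pointed out in the sequel \cite{Dzh2} on random translations. The concluding section of \cite{Dzh} asks whether the dependence on $C$ can be removed and whether the result can be made sharp.

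We treat both questions by a construction and a lower bound, stated in Section~\ref{s:defs}. The construction (Theorem~\ref{t:known}) removes the term $\frac{n}{m-n}\norm f$ and has a nearly optimal rate with $O(n^2)$ summands. The lower bound (Theorem~\ref{t:unknown}) shows that in high dimension no inner functions chosen without knowing $C$ can match it. Sections~\ref{s:known} and~\ref{s:unknown} contain the proofs. Section~\ref{s:discuss} discusses the scope of the results and the origin of the tools, and Section~\ref{s:concl} lists what remains open.

\section{Background and main results}\label{s:defs}

Put $I:=[0,1]$ and $[k]:=\{1,\ldots,k\}$. The cube $I^n$ carries the max-metric, $\omega_f$ is the modulus of continuity of $f$ in this metric, and $\norm f$ is the sup-norm. A continuous matrix $\phi\colon I\to\R^{n\times m}$ defines $m$ \emph{neurons}
\[
 \Phi_i(x):=\sum_{j=1}^n\phi_{j,i}(x_j),\qquad i\in[m].
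\]

\begin{theorem}[Kolmogorov, Arnold; 1957]\label{t:kar}
Let $n\geq2$. There is an ``inner'' continuous matrix $\phi\colon I\to I^{n\times(2n+1)}$ such that every continuous $f\colon I^n\to\R$ equals $\sum_i g_i\circ\Phi_i$ for some ``outer'' continuous functions $g_i$.
\end{theorem}

\begin{theorem}[Dzhenzher; 2026]\label{t:dzh}
Let $m>n\geq2$, $C>0$ and $0<\gamma<1/m$. There is a piecewise linear matrix $\phi\colon I\to\R^{n\times m}$ such that every continuous $f\colon I^n\to\R$ has a piecewise linear $g$ with
\[
 \Bigl|f(x)-\sum_{i=1}^m g(\Phi_i(x)+t_i)\Bigr|\leq\omega_f(\gamma(m-1))+\frac{n}{m-n}\norm f
\]
for all $x\in I^n$ and $t\in[-C,C]^m$.
\end{theorem}

To compare matrices, define the \emph{error under attack}
\[
 E(\phi,C):=\sup_{f\ \text{1-Lipschitz}}\ \inf_{g\colon\R\to\R}\ \sup_{x\in I^n,\ t\in[-C,C]^m}
 \Bigl|f(x)-\sum_{i=1}^m g(\Phi_i(x)+t_i)\Bigr|.
\]
Let $E^*(\phi,C)\leq E(\phi,C)$ be the same quantity with a separate outer function $g_i$ for each neuron. The outer functions are arbitrary and may depend on $C$.

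Multiplying $\phi$ and $C$ by the same number changes nothing, so we normalise $\phi$ to have entries in $I$ and let $C$ be small. The usual dimension count then gives, for every $m$,
\begin{equation}\label{e:count}
 E(\phi,C)\geq\tfrac14C^{1/n}\qquad\text{for } 0<C\leq1.
\end{equation}
Indeed, the adversary may round every neuron down to $C\Z$. The outputs then lie in a linear space of dimension at most $(n+1)/C$. Put $k=\lfloor((n+1)/C)^{1/n}\rfloor$. Some non-zero signed measure on the grid $\{0,\frac1k,\ldots,1\}^n$ annihilates this space. A 1-Lipschitz function taking the values $\pm\frac1{2k}$ according to the signs of this measure is at distance at least $\frac1{2k}\geq\frac14C^{1/n}$ from the space.

Thus exactness is impossible, and the question is how closely \eqref{e:count} can be approached. After normalisation, the construction in \cite{Dzh} gives the error $\varepsilon\asymp C^{1/(n+1)}$ with about $n/\varepsilon$ summands. Our first result makes the number of summands independent of the accuracy and brings the exponent as close to $1/n$ as desired.

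\begin{theorem}[Known bound]\label{t:known}
Let $n\geq3$ and $L\geq1$ be integers, and put
\[
 m:=6n^2L,\qquad \eta:=\frac32\Bigl(\frac{3}{2n-2}\Bigr)^{L-1}.
\]
There is $c=c(n,L)$ such that for every $C\in(0,1]$ \\
there is an ``inner'' piecewise linear matrix $\phi\colon I\to I^{n\times m}$ such that \\
every ``target'' continuous function $f\colon I^n\to\R$ \\
has an ``outer'' piecewise linear function $g\colon\R\to\R$ with
\[
 \Bigl|f(x)-\sum_{i=1}^m g(\Phi_i(x)+t_i)\Bigr|\leq c\,\omega_f\bigl(C^{1/(n+\eta)}\bigr)
\]
for all $x\in I^n$ and all ``adversarial'' $t\in[-C,C]^m$.
\end{theorem}

In our second and main result, $\phi$ is chosen before $C$.

\begin{theorem}[Unknown bound]\label{t:unknown}
Let $m,h\geq1$ and $s\geq2$ be integers, put $D:=\lceil\log_2s\rceil+1$, and suppose that
\begin{equation}\label{e:cond}
 n\geq 2D^h\Bigl(\frac ms+4D^{h+1}m^{1/h}\ln m+1\Bigr).
\end{equation}
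Then for every ``inner'' continuous matrix $\phi\colon I\to\R^{n\times m}$ \\
there is $c=c(\phi,s,h)>0$ such that for every $C\in(0,1]$,
\[
 E^*(\phi,C)\geq c\,C^{\frac1n\left(1-\frac1{3s}\right)}.
\]
\end{theorem}

\begin{corollary}\label{c:main}
Let $n$ be sufficiently large. Suppose that a continuous matrix $\phi\colon I\to\R^{n\times m}$ satisfies $E^*(\phi,C)=O(C^{1/p})$ as $C\to0$, where $p>0$.
\begin{enumerate}
\item[(a)] If $m\leq2n+1$, then $p>(1+\frac1{1536})n$.
\item[(b)] If $2\leq m\leq n^{\ln n/(40\ln\ln n)}$, then $p>n+\frac{n}{3m}$.
\item[(c)] If $p\leq n+n^{-k}$ for an integer $k\geq0$, and $n\geq n_0(k)$, then $m\geq c_k\,n^{k+2}/(\ln n)^{k+3}$, where $c_k>0$ depends only on $k$.
\end{enumerate}
The hypothesis holds with $p=1/\alpha$ if every Lipschitz $f$ has an exact representation $f=\sum_ig_i\circ\Phi_i$ with $\alpha$-H\"older outer functions.
\end{corollary}

For large $n$, Theorem~\ref{t:known} with $L=k+2$ has $\eta\leq n^{-k}$. So the rate in (c) takes $6(k+2)n^2$ summands when $C$ is known, and at least $n^{k+2-o(1)}$ when it is not.

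\section{Proof of Theorem~\ref{t:known}}\label{s:known}

In this section $c$ denotes positive constants depending only on $n$ and $L$.

The term $\frac{n}{m-n}\norm f$ in Theorem~\ref{t:dzh} arises because a neuron passes through unrelated values of $g$ while a coordinate crosses a gap between the segments on which its inner function is constant. We replace each neuron by a group of $r:=6n$ neurons whose outputs cancel in the gaps. We first construct one group, then combine $n$ groups, and finally repeat this at $L$ scales.

For $k\in[r]$ and a complex number $b$ with $\abs b\leq\frac14$, put
\[
 \alpha_k:=2\pi k/r,\qquad z_k:=e^{\ii\alpha_k},\qquad \theta_k(b):=-2\arg(1+\bar bz_k)\in[-1,1].
\]

\begin{lemma}\label{l:blaschke}
If $0<\tau\leq\frac14$ and $\abs{b_1},\ldots,\abs{b_n}\leq\tau$, then
\[
 \Bigl|\frac1r\sum_{k=1}^r\exp\Bigl(\ii n\alpha_k+\ii\sum_{j=1}^n\theta_k(b_j)\Bigr)-\prod_{j=1}^nb_j\Bigr|\leq c\tau^{5n}.
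\]
\end{lemma}

\begin{proof}
We have $z_ke^{\ii\theta_k(b)}=(z_k+b)/(1+\bar bz_k)$. So the $k$-th summand is the value at $z_k$ of the Blaschke product
\[
 B(z):=\prod_{j=1}^n\frac{z+b_j}{1+\bar b_jz}=\sum_{l\geq0}B_lz^l.
\]
On the disc of radius $\rho:=1/(2\tau)\geq2$ it is holomorphic and bounded by $(4\rho)^n$. Hence $\abs{B_l}\leq4^n\rho^{n-l}$. The mean of $B$ over the points $z_k$ is $B_0+B_r+B_{2r}+\cdots$, and $B_0=\prod_jb_j$.
\end{proof}

\begin{lemma}\label{l:group}
Let $0<\kappa\leq1\leq M$. For $j\in[n]$, let $u_j\colon I\to[-M,M]$ and $\beta_j\colon I\to\mathbb C$ be continuous, with $\abs{\beta_j}\leq2$. Put $U(x):=\sum_ju_j(x_j)$. There is a continuous $n\times r$ matrix $\phi$ with entries bounded by $cM\kappa^{-3/2}$ such that every $\kappa$-Lipschitz $a\colon\R\to[-1,1]$ has continuous $g_1,\ldots,g_r$ with
\[
 \Bigl|\sum_{k=1}^rg_k(\Phi_k(x)+t_k)-a(U(x))\Re\prod_{j=1}^n\beta_j(x_j)\Bigr|\leq c\kappa
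 \quad\text{for } x\in I^n,\ t\in[-1,1]^r.
\]
\end{lemma}

\begin{proof}
Put $\tau:=\frac14\kappa^{1/(4n)}$, $\Lambda:=\tau^{-n}$ and $b_j:=\frac\tau2\beta_je^{-\ii\Lambda u_j}$. Define
\[
 \phi_{j,k}:=\frac\Lambda\kappa\bigl(\Lambda u_j+\theta_k(b_j)\bigr),\qquad
 g_k\Bigl(\frac{\Lambda v}{\kappa}\Bigr):=\frac{2^n\Lambda}{r}\,a\Bigl(\frac v\Lambda\Bigr)\cos(v+n\alpha_k).
\]
The bound on the entries holds because $\Lambda^2/\kappa=4^{2n}\kappa^{-3/2}$.

The argument $\Phi_k(x)+t_k$ corresponds to
\[
 v=\Lambda U(x)+\sum_j\theta_k(b_j(x_j))+\kappa t_k/\Lambda .
\]
Replacing $a(v/\Lambda)$ by $a(U(x))$ changes this factor by at most $(n+1)\kappa/\Lambda$. Dropping $t_k$ changes the cosine by at most $\kappa/\Lambda$. By Lemma~\ref{l:blaschke}, the sum is therefore within $c\kappa+c\Lambda\tau^{5n}\leq c\kappa$ of
\[
 2^n\Lambda\,a(U(x))\Re\Bigl(e^{\ii\Lambda U(x)}\prod_jb_j(x_j)\Bigr)=a(U(x))\Re\prod_j\beta_j(x_j).\qedhere
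\]
\end{proof}

Next we construct a partition of unity with only $n$ terms. Let $H\geq1$ and $\gamma:=1/(2nH)$. The \emph{gaps} of rank $q\in[n]$ are the intervals $(2l\gamma,(2l+1)\gamma)$ with $l\equiv q\pmod n$. Following \cite{Dzh}, we call the components of their complement in $I$ the \emph{red segments} of rank $q$. There are at most $N:=\lceil H\rceil+2$ of them, each of length at most $1/H$.

Let $\vartheta$ equal $2\pi l/n$ on $[2l\gamma,(2l+1)\gamma]$ for $l\in\Z$, and be linear in between. Put
\[
 \beta^{(q)}(y):=1-e^{2\pi\ii q/n}e^{-\ii\vartheta(y)},\qquad
 w_q(x):=\frac1n\Re\prod_{j=2}^n\beta^{(q)}(x_j).
\]
The function $\beta^{(q)}$ vanishes on the gaps of rank $q$. The product is a polynomial of degree $n-1$ in $e^{2\pi\ii q/n}$ with constant term $1$, so $\sum_qw_q=1$.

A \emph{red column} of rank $q$ is a product $I\times S_2\times\cdots\times S_n$, where the $S_j$ are red segments of rank $q$. For $x$ in this column, put $p_q(x):=(x_1,\min S_2,\ldots,\min S_n)$. Define
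\[
 P_HF(x):=\sum_{q=1}^nw_q(x)F(p_q(x)).
\]
The $q$-th term is taken to be zero outside the red columns of rank $q$, where $w_q=0$.

\begin{lemma}\label{l:quasi}
If $F$ is 1-Lipschitz, then $F-P_HF$ is $c$-Lipschitz and $\norm{F-P_HF}\leq c/H$.
\end{lemma}

\begin{proof}
Write $F-P_HF=\sum_qw_q\cdot(F-F\circ p_q)$. On a red column, the first factor is bounded by $c$ and is $cH$-Lipschitz. The second is bounded by $1/H$ and is 2-Lipschitz. Each term is continuous on $I^n$ and vanishes off its columns, so the resulting bounds hold on the whole cube.
\end{proof}

\begin{lemma}\label{l:scale}
Let $H,K\geq1$ and $1/K\leq A\leq1$. There is a continuous $n\times nr$ matrix with entries bounded by $cKH^{n-1}(AK)^{3/2}$ with the following property. For every 1-Lipschitz $F$ with $\norm F\leq A$, there are continuous $g_i$ such that $\sum_ig_i(\Phi_i(x)+t_i)$ is within $c/K$ of $P_HF(x)$ for all $x\in I^n$ and $t\in[-1,1]^{nr}$.
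\end{lemma}

\begin{proof}
Fix $q$, and number the red segments of rank $q$ from $0$. Put $u_1(y):=Ky$. For $j\geq2$, let $u_j$ equal $3KN^{j-2}k$ on the $k$-th red segment, and extend it linearly between the segments and by constants at the ends. Then $\abs{u_j}\leq M:=cKH^{n-1}$.

By uniqueness of base-$N$ expansions, $U$ maps the red columns onto segments of length $K$ at mutual distances at least $2K$. On these segments define $a$ by $a(U(x)):=F(p_q(x))/A$, and extend it in the same way. Then $\abs a\leq1$, and $a$ is $\kappa$-Lipschitz for $\kappa:=1/(AK)$.

Apply Lemma~\ref{l:group} with $\beta_1=1$ and $\beta_j=\beta^{(q)}$ for $j\geq2$, and multiply the outer functions by $A/n$. This gives the $q$-th term of $P_HF$ with error at most $cA\kappa=c/K$. Now sum over $q$.
\end{proof}

We can now finish the proof. Let $K\geq1$ and $\lambda:=3/(2n-2)$. Put $K_l:=K^{1-\lambda^l}$ for $0\leq l<L$, and $K_L:=K$. For a 1-Lipschitz $f$, define
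\[
 F_0:=f-f(0),\qquad F_l:=F_{l-1}-P_{K_l}F_{l-1}.
\]
By Lemma~\ref{l:quasi}, every $F_l$ is $c$-Lipschitz and bounded by $c/K_l$. In particular, $f$ is within $c/K$ of $f(0)+\sum_{l=1}^LP_{K_l}F_{l-1}$.

Apply Lemma~\ref{l:scale} to $F_{l-1}/c$ with $H=K_l$ and $A=1/K_{l-1}$. The entries are bounded by $cKK_l^{n-1}(K/K_{l-1})^{3/2}$. This equals $cK^n$ for $l<L$ and $cK^{n+\eta}$ for $l=L$. Add $f(0)$ to one of the outer functions. We obtain $m=nrL$ neurons, independent of $f$, with error $c/K$ under translations of size at most $1$.

Replace the entries by piecewise linear functions at distance at most $1/(2n)$. Translations of size $\frac12$ are still tolerated. Add constants so that the entries lie in $[0,c_1K^{n+\eta}]$, with $c_1=c_1(n,L)$, and the sets $\Phi_i(I^n)+[-1,1]$ are disjoint. The outer functions then merge into one function $g$, which we approximate on these sets by a piecewise linear function to within $1/(mK)$.

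Finally, divide the matrix by $c_1K^{n+\eta}$, rescale the argument of $g$, and choose $K$ with $2c_1K^{n+\eta}=1/C$. The error is at most $cd$, where $d:=C^{1/(n+\eta)}$. If this choice gives $K<1$, the constant $g=f(0)/m$ has the same error bound.

For a general continuous $f$, apply the above to a multiple of
\[
 \tilde f(x):=\min_{y\in I^n}\Bigl(f(y)+\frac{\omega_f(d)}{d}\abs{x-y}_\infty\Bigr).
\]
This function is $\omega_f(d)/d$-Lipschitz. Also $\|f-\tilde f\|\leq\omega_f(d)$, since $\omega_f(v)\leq(1+v/d)\,\omega_f(d)$. Theorem~\ref{t:known} follows.

\section{Proof of Theorem~\ref{t:unknown}}\label{s:unknown}

We show that, if $f$ vanishes on $n$ fixed hyperplanes, then its values in a small cube can be recovered from averages of the outer functions over many scattered points. Such averages carry much less information than the $1/C$ individual values allowed by \eqref{e:count}. The proof has four parts.

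\subsection{A base point}

Fix a non-degenerate box $Q\subset I^n$. Call a neuron $i$ \emph{constant in $j$} if $\phi_{j,i}$ is constant on the $j$-th side of $Q$. For $B\subset[n]$, write $i\sim_Bi'$ if, for some $\lambda\neq0$, the function
\[
 \sum_{j\in B}\bigl(\phi_{j,i}(x_j)-\lambda\phi_{j,i'}(x_j)\bigr)
\]
is constant on $Q$. This is an equivalence relation, and $i\sim_Bi'$ implies $i\sim_{B'}i'$ for $B'\subset B$.

There are finitely many statements of these two kinds, and a true one stays true on smaller boxes. Choose $Q$ so that the number of true statements is maximal. Then every false statement stays false on every non-degenerate sub-box.

Suppose that $i$ is not constant in $j$. On the $j$-th side of $Q$, the level sets of $\phi_{j,i}$ are then nowhere dense. There are only countably many interior local extreme values, since each is the maximum or minimum over a segment with rational ends. By Baire's theorem, $Q$ has an interior point $o$ such that $o_j$ is not a local extremum of $\phi_{j,i}$ for any such pair $(j,i)$.

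Move the origin to $o$ and subtract constants so that $\phi_{j,i}(0)=0$. This does not change $E^*$. Shrink $Q$ to a cube $[-\rho_0,\rho_0]^n$. Now we have:
\begin{equation}\label{e:open}
 \text{if $i$ is not constant in $j$, then $\phi_{j,i}([-\rho,\rho])$ is a neighbourhood of $0$.}
\end{equation}
Here and below $0<\rho\leq\rho_0$. For $J\subset[n]$, put
\[
 Q_J(\rho):=\{x\in[-\rho,\rho]^n: x_j=0\text{ for }j\notin J\}.
\]

\subsection{Assigning coordinates to neurons}

We say that $J\subset[n]$ \emph{serves} $S\subset[m]$ in either of the following cases.
\begin{enumerate}
\item[(i)] $J=\{j\}$, and all neurons of $S$ are constant in $j$.
\item[(ii)] $J$ is a disjoint union of sets $B_1,\ldots,B_D$, each of size at least $2$. No neuron of $S$ is constant in any $j\in J$. The set $S$ meets at most $s$ classes of $\sim_J$. If $i,i'\in S$ and $i\not\sim_Ji'$, then $i\not\sim_{B_d}i'$ for every $d\in[D]$.
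\end{enumerate}

\begin{lemma}\label{l:serve}
There are a partition $[m]=S_1\sqcup\cdots\sqcup S_q$ and disjoint sets $J_1,\ldots,J_q\subset[n]$ such that $J_l$ serves $S_l$ for every $l$.
\end{lemma}

\begin{proof}
Put $\theta:=(4D^{h+1}m^{1/h})^{-1}$. Let $\Omega\subset[m]$ be non-empty, and let $J^*$ be any set of $2D^h$ coordinates. We claim that some $J\subset J^*$ serves some $S\subset\Omega$ with $\abs S\geq\min(s,\theta\abs\Omega)$.

If at least half of the neurons of $\Omega$ are constant in some coordinate of $J^*$, then one coordinate serves at least $\abs\Omega/(4D^h)$ of them, and we are done. Otherwise let $\Omega'$ consist of the remaining neurons, so that $\abs{\Omega'}\geq\abs\Omega/2$.

Split $J^*$ into $D$ equal parts, split each part again, and so on. This gives a tree of depth $h$ whose leaves are pairs of coordinates. For $i\in\Omega'$ and a node $B$, let $N_i(B)$ be the size of the $\sim_B$-class of $i$ in $\Omega'$. Call a non-leaf $B$ \emph{good for $i$} if
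\[
 N_i(B')\leq m^{1/h}N_i(B)\quad\text{for every child $B'$ of $B$}.
\]
Every $i$ has a good node, for otherwise we could descend to a leaf with $N_i>m$. There are at most $D^h$ non-leaves. So for some node $J$, the set $\Omega''$ of neurons for which $J$ is good has size at least $\abs\Omega/(2D^h)$. This set is a union of $\sim_J$-classes of $\Omega'$.

Choose a class $Y$ in $\Omega''$ and add it to $S$. Delete from $\Omega''$ all neurons that are equivalent to those of $Y$ on some child of $J$. The deleted set is a union of $\sim_J$-classes, contains $Y$, and has size at most $Dm^{1/h}\abs Y$. Repeat until $s$ classes have been chosen or nothing remains. Then $J$ serves $S$, with the children of $J$ as the sets $B_d$. Either $\abs S\geq s$ or $\abs S\geq\abs\Omega/(2D^{h+1}m^{1/h})$, which proves the claim.

Apply the claim repeatedly to the neurons not yet served, each time with new coordinates. At most $m/s$ rounds remove $s$ or more neurons. At most $\theta^{-1}\ln m+1$ rounds remove a fraction at least $\theta$ of those remaining. By \eqref{e:cond}, there are enough coordinates.
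\end{proof}

\subsection{Measures with prescribed marginals}

From now on $C$ is sufficiently small, and $T:=C^{-1/s}$. The threshold for $C$ and the constants in $O(\cdot)$ may depend on $\phi$, $s$, $h$ and the radii $\rho$. They never depend on $C$, on $f$, or on the points that index our measures.

All measures are signed and finitely supported, and $\delta_x$ is the unit mass at $x$. The following terms describe families of measures, with uniform constants. A measure is \emph{bounded} if its total variation is $O(1)$ and its support lies within distance $O(1)$ of the origin. A bounded measure $\sigma$ on $\R$ is
\begin{itemize}
\item \emph{short} if $\abs{\int g\,d\sigma}=O(C)$ uniformly over all 1-Lipschitz $g\colon\R\to\R$;
\item \emph{spread} if $\abs\sigma([v,v+C])=O(1/T)$ uniformly over all $v\in\R$.
\end{itemize}
Write $\sigma\approx\sigma'$ if $\sigma-\sigma'$ is the sum of a short measure and a spread one. Both classes are preserved by convolution with a bounded measure, by a fixed non-zero dilation, and by linear combinations whose coefficients have absolute sum $O(1)$.

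For a measure $\nu$ on $Q$, its $i$-th \emph{marginal} $\nu^i$ is its image under $\Phi_i$. If $\nu$ and $\nu'$ live on $Q_J(\rho_0)$ and $Q_{J'}(\rho_0)$ with $J\cap J'=\varnothing$, then the additive form of $\Phi_i$ gives
\begin{equation}\label{e:conv}
 (\nu*\nu')^i=\nu^i*(\nu')^i.
\end{equation}

\begin{lemma}\label{l:interior}
Let $\abs B\geq2$ and $i\not\sim_Bi'$, and suppose that neither neuron is constant in any $j\in B$. Then the image of $Q_B(\rho)$ under $(\Phi_i,\Phi_{i'})$ has non-empty interior in $\R^2$.
\end{lemma}

\begin{proof}
For $j\in B$, consider the plane curve $(\phi_{j,i},\phi_{j,i'})$ on $[-\rho,\rho]$. It passes through $0$ and lies in neither axis. Since $i\not\sim_Bi'$, these curves do not all lie in one line. Hence two curves with different indices $j$ contain paths $\Gamma_1,\Gamma_2\colon I\to\R^2$ from $0$ to linearly independent vectors $v_1,v_2$.

Extend the paths to $\R$ by $\Gamma_l(y+1):=\Gamma_l(y)+v_l$. The map $(y_1,y_2)\mapsto\Gamma_1(y_1)+\Gamma_2(y_2)$ is a bounded continuous perturbation of a linear isomorphism. By Brouwer's theorem it is onto. So countably many translates of the compact set $\Gamma_1(I)+\Gamma_2(I)$ cover the plane. By Baire's theorem this set has an interior point, and it is contained in the image.
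\end{proof}

We use the sunflower lemma of Erd\H{o}s and Rado \cite{ER}: among more than $k!\,(P-1)^k$ distinct sets of size $k$, there are $P$ sets whose pairwise intersections all coincide.

\begin{lemma}\label{l:halve}
Let $\abs B\geq2$ and $2\leq\abs S\leq s$. Suppose that the neurons of $S$ are pairwise inequivalent under $\sim_B$ and that none is constant in any $j\in B$. Then there are a set $S'\subset S$ with $1\leq\abs{S'}\leq\abs S/2$, a point $y\in Q_B(\rho)$ and a bounded measure $\nu$ on $Q_B(\rho)$ such that
\[
 \nu^k\approx\delta_{\Phi_k(y)}\quad\text{for }k\in S',\qquad \nu^k\approx0\quad\text{for }k\in S\setminus S'.
\]
\end{lemma}

\begin{proof}
Take distinct $i,i'\in S$. By Lemma~\ref{l:interior}, there are at least $c/C$ points of $Q_B(\rho)$ with the same value of $\Phi_i$ and pairwise different values of $\lfloor\Phi_{i'}/C\rfloor$. Here $c>0$ does not depend on $C$. Apply the sunflower lemma to the sets
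\[
 \{(k,\lfloor\Phi_k(x)/C\rfloor):k\in S\},
\]
where $x$ runs over these points. We get a set $Y$ of at least $c'T\geq2$ points on which each function $\lfloor\Phi_k/C\rfloor$, $k\in S$, is either constant or injective. Let $S_0$ be the set of $k$ for which it is constant. Then $i\in S_0$ and $i'\notin S_0$.

Let $\pi$ be the uniform probability measure on $Y$, and take $y\in Y$. For $k\in S_0$, the measure $\pi^k-\delta_{\Phi_k(y)}$ is short. For $k\in S\setminus S_0$, the measure $\pi^k$ is spread. If $\abs{S_0}\leq\abs S/2$, take $S':=S_0$ and $\nu:=\pi$. Otherwise take $S':=S\setminus S_0$ and $\nu:=\delta_y-\pi$.
\end{proof}

\begin{lemma}\label{l:prescribe}
Let $J$ serve $S$ as in {\rm(ii)}, with the neurons of $S$ pairwise inequivalent under $\sim_J$. Fix $j^*\in B_D$ and put $J':=J\setminus\{j^*\}$. For every $\rho$ there is $\rho'>0$, independent of $C$, such that every $u\in[-\rho',\rho']^S$ has a bounded measure $\nu$ on $Q_{J'}(\rho)$ with $\nu^i\approx\delta_{u_i}$ for all $i\in S$.
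\end{lemma}

\begin{proof}
We use induction on $\abs S$, the empty case being trivial. Take $j\in B_D\setminus\{j^*\}$. By \eqref{e:open}, there is $\rho_1>0$ with $\phi_{j,i}([-\rho,\rho])\supset[-2\rho_1,2\rho_1]$ for all $i\in S$. Choose $\rho_2\leq\rho$ so that all $\abs{\Phi_i}\leq\rho_1$ on $[-\rho_2,\rho_2]^n$.

Apply Lemma~\ref{l:halve} with radius $\rho_2$ to $S$ and $B_1$, then to the resulting subset and $B_2$, and so on. After at most $\log_2s\leq D-1$ steps, one neuron $k$ remains. Let $\pi$ be the convolution of the measures obtained, and let $y$ be the sum of the points. (If there are no steps, then $\pi=\delta_0$ and $y=0$.) By \eqref{e:conv},
\[
 \pi^k\approx\delta_{\Phi_k(y)},\qquad \pi^i\approx0\quad\text{for }i\in S\setminus\{k\}.
\]
Moreover $\abs{\Phi_k(y)}\leq\rho_1$. For $\abs v\leq\rho_1$, choose $z\in[-\rho,\rho]$ with $\phi_{j,k}(z)=v-\Phi_k(y)$, and translate $\pi$ by $z$ along the $j$-th axis. This gives a bounded measure $\pi_v$ on $Q_{J'}(\rho)$ with $\pi_v^k\approx\delta_v$ and $\pi_v^i\approx0$ for the other $i\in S$.

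The neuron $k$ may depend on $C$. So let $\rho'$ be the minimum of $\rho_1$ and the numbers given by the induction hypothesis, with radius $\rho_2$, for all the sets $S\setminus\{i\}$, $i\in S$. Given $u$, take a bounded measure $\nu_0$ on $Q_{J'}(\rho_2)$ with the required marginals on $S\setminus\{k\}$. Then $\nu_0^k$ lives on $[-\rho_1,\rho_1]$, and
\[
 \nu:=\nu_0+\pi_{u_k}-\int\pi_v\,d\nu_0^k(v)
\]
has the required marginals on all of $S$.
\end{proof}

Let $Z$ be the union of the $n$ coordinate hyperplanes through the origin.

\begin{lemma}\label{l:decode}
There is $\rho_*\in(0,\rho_0]$, independent of $C$, such that every $x\in[0,\rho_*]^n$ has a bounded measure $\mu_x$ on $Q$ for which $\mu_x-\delta_x$ lives on $Z$ and $\mu_x^i\approx0$ for all $i\in[m]$.
\end{lemma}

\begin{proof}
Take $S_l$ and $J_l$ from Lemma~\ref{l:serve}, and let $J_0$ be the set of the remaining coordinates. Write $x=x^{(0)}+\cdots+x^{(q)}$ with $x^{(l)}\in Q_{J_l}(\rho_*)$.

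For each $l\in[q]$ we find a bounded measure $\nu_l$ on $Q_{J_l}(\rho_0)$ such that one coordinate from $J_l$ vanishes on its support and $\nu_l^i\approx\delta_{\Phi_i(x^{(l)})}$ for $i\in S_l$. In case (i), take $\nu_l:=\delta_0$. In case (ii), apply Lemma~\ref{l:prescribe} to a set of representatives of the $\sim_{J_l}$-classes in $S_l$. This is possible when $\rho_*$ is small enough. Every other neuron of $S_l$ is a fixed non-zero multiple of its representative on $Q_{J_l}(\rho_0)$, so its marginal is correct too. Put
\[
 \mu_x:=\delta_{x^{(0)}}*(\delta_{x^{(1)}}-\nu_1)*\cdots*(\delta_{x^{(q)}}-\nu_q).
\]
On expanding, one term is $\delta_x$ and all the others live on $Z$. For $i\in S_l$, the $i$-th marginal of $\delta_{x^{(l)}}-\nu_l$ is $\approx0$. Hence $\mu_x^i\approx0$ by \eqref{e:conv}.
\end{proof}

\subsection{Counting}

Take any $\varepsilon>E^*(\phi,C)$. Let $f$ be 1-Lipschitz, and take outer functions $g_i$ with error at most $\varepsilon$. Varying $t_i$ alone shows that the values of $g_i$ on $[\Phi_i(x)-C,\Phi_i(x)+C]$ differ by at most $2\varepsilon$. On the range of $\Phi_i$, replace $g_i$ by its piecewise linear interpolant with nodes $C\Z$, and extend it by constants. The new $g_i$ are $2\varepsilon/C$-Lipschitz. They satisfy $\|f-\sum_ig_i\circ\Phi_i\|\leq\varepsilon$, because each new output is a convex combination of old outputs under admissible translations.

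Write $\mu_x^i$ as a short measure plus a spread measure $\sigma_{x,i}$. Rounding atoms down to $C\Z$ changes a bounded measure by a short one. So we may assume that all $\sigma_{x,i}$ live on one set $G$ of $O(1/C)$ consecutive points of $C\Z$. They do not depend on $f$, and as vectors in $\R^G$ they satisfy
\begin{equation}\label{e:l2}
 \norm{\sigma_{x,i}}_2^2\leq\norm{\sigma_{x,i}}_1\norm{\sigma_{x,i}}_\infty=O(1/T).
\end{equation}
If $f$ vanishes on $Z$, then $f(x)=\int f\,d\mu_x$. Hence, for a constant $A\geq1$,
\begin{equation}\label{e:recover}
 \Bigl|f(x)-\sum_{i=1}^m\int g_i\,d\sigma_{x,i}\Bigr|\leq A\varepsilon\qquad\text{for }x\in[0,\rho_*]^n.
\end{equation}

Put $a:=4A\varepsilon$. If $a>\rho_*$, then $\varepsilon$ exceeds a positive constant and there is nothing to prove. Otherwise let
\[
 X:=\{a,2a,3a,\ldots\}^n\cap[0,\rho_*]^n,\qquad N:=\abs X\geq\Bigl(\frac{\rho_*}{2a}\Bigr)^n.
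\]

\begin{lemma}\label{l:N}
$N=O(C^{-1}T^{-1/3})$.
\end{lemma}

\begin{proof}
Put $W:=\lceil T^{1/3}\rceil$, and cut $G$ into $O(1/(CW))$ windows of at most $W$ consecutive points. For $\xi\in\R^X$, put $\sigma_i(\xi):=\sum_x\xi_x\sigma_{x,i}$. Let $V$ be the space of those $\xi$ for which every $\sigma_i(\xi)$ has total mass zero on every window. Its codimension is $O(1/(CW))$. If $\dim V<N/2$, the lemma follows, so assume $\dim V\geq N/2$.

Given $\xi\in V$, put $f:=0$ on $Z$ and $f(x):=2A\varepsilon\operatorname{sgn}\xi_x$ on $X$. This function is 1-Lipschitz and extends to a 1-Lipschitz target. Multiply the difference in \eqref{e:recover} by $\xi_x$ and sum over $X$. Since $g_i$ varies by at most $2\varepsilon W$ on a window, we get
\[
 A\varepsilon\norm\xi_1\leq\sum_i\int g_i\,d\sigma_i(\xi)\leq2\varepsilon W\sum_i\norm{\sigma_i(\xi)}_1.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:xi}
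 \norm\xi_1\leq O(WC^{-1/2})\sum_i\norm{\sigma_i(\xi)}_2\qquad\text{for all }\xi\in V.
\end{equation}

Let $\Pi$ be the orthogonal projection onto $V$, and let $\xi$ be the image under $\Pi$ of a standard Gaussian vector. Then $\xi_x$ has variance $\Pi_{xx}\in[0,1]$, so
\[
 \mathbb E\norm\xi_1=\sqrt{2/\pi}\sum_x\sqrt{\Pi_{xx}}\geq\sqrt{2/\pi}\,\dim V\geq N/3.
\]
Composing with $\Pi$ does not increase the Hilbert--Schmidt norm of a linear map. So \eqref{e:l2} gives
\[
 \mathbb E\norm{\sigma_i(\xi)}_2^2\leq\sum_x\norm{\sigma_{x,i}}_2^2=O(N/T).
\]
Taking expectations in \eqref{e:xi}, we obtain $N=O(W\sqrt{N/(CT)})$. Thus $N=O(W^2/(CT))$, as required.
\end{proof}

Lemma~\ref{l:N} gives $\varepsilon^{-n}=O(C^{-1+1/(3s)})$. This proves Theorem~\ref{t:unknown} for small $C$. The other $C\leq1$ follow because $E^*(\phi,C)$ is non-decreasing in $C$.

\begin{proof}[Proof of Corollary~\ref{c:main}]
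Whenever \eqref{e:cond} holds, we have $p\geq n/(1-\frac1{3s})>n+\frac n{3s}$.

(a) Take $s=512$ and $h=2$, so that $D=10$. The right side of \eqref{e:cond} is at most $\frac{400}{512}n+o(n)$.

(b) Take $s=m$ and $h=\lfloor\ln n/(10\ln\ln n)\rfloor$. For large $n$ we have $\ln m\leq D\leq(\ln n)^2$ and $m^{1/h}\leq\sqrt n$. The right side of \eqref{e:cond} is at most $12D^{2h+2}m^{1/h}\leq12n^{0.9}(\ln n)^4$.

(c) We may assume $m\leq n^{k+2}$. Take $s=\lfloor n^{k+1}/3\rfloor$ and $h=k+3$. Then \eqref{e:cond} must fail. Its last two terms contribute $o(n)$, so $2D^hm/s\geq n/2$. This is the claim, since $D=O((k+1)\ln n)$.

For the last assertion, consider the Banach space of tuples $(f,g_1,\ldots,g_m)$ in which $f$ is Lipschitz, $g_i$ is $\alpha$-H\"older on $\Phi_i(I^n)$, and $f=\sum_ig_i\circ\Phi_i$. It projects onto the Lipschitz space. By the open mapping theorem, all 1-Lipschitz targets have representations with uniformly bounded H\"older constants (an additive constant is absorbed into $g_1$). Extending the $g_i$ by constants gives $E^*(\phi,C)=O(C^\alpha)$.
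\end{proof}

\section{Discussion of the results}\label{s:discuss}

The two proofs show where knowledge of $C$ is used. The neurons of one group in Lemma~\ref{l:group} are nearly equal, and their differences are tuned to $C$. A fixed matrix cannot do this as $C\to0$. On a suitable box, two of its neurons are either exactly proportional or differ on a scale much larger than $C$. In the second case Lemma~\ref{l:halve} separates them.

Theorem~\ref{t:known} gives up two features of Theorem~\ref{t:dzh}. Our inner functions need not be monotone, and our outer function does not obey the bound $\norm g\leq\norm f/(m-n)$ proved in \cite{Dzh}, since it relies on cancellation between large terms. The constant $c(n,L)$ is also exponential in $n$.

Condition \eqref{e:cond} holds only in very high dimension, but it is needed only for Lemma~\ref{l:serve}. For the customary matrices $\phi_{j,i}=\lambda_j\phi_i$, with all $\lambda_j\neq0$ and $m\geq2$, the conclusion of Theorem~\ref{t:unknown} holds with $s=m$ as soon as
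\[
 n\geq2\lceil\log_2m\rceil+3.
\]
For $m=2n+1$ this covers every $n\geq13$. To see this, take for $Q$ the $n$-th power of a segment on which the number of constant $\phi_i$ plus the number of affinely proportional pairs is maximal. Then $\sim_B$ is the same for all non-empty $B$ and on all sub-boxes. One coordinate serves the constant neurons, and $2D$ further coordinates serve the rest. So for these matrices the rate $C^{1/n}$ requires exponentially many summands.

Several of our tools come from elsewhere. The positional encoding in Lemma~\ref{l:scale} follows \cite{Dzh}; see also \cite{SCTW}. Averaging M\"obius maps over a circle is the device in Harris's proof of the Russo--Dye theorem \cite{Harris}. Studying superpositions through marginals of signed measures is Sternfeld's approach \cite{Sternfeld}. Lemma~\ref{l:serve} is a ball-growing argument in the spirit of \cite{Awerbuch}, and Lemma~\ref{l:interior} is a case of a known fact about sums of continua \cite{BJJ}. The principle that decoding from scattered queries forces redundancy is due to Katz and Trevisan \cite{KT}. Sunflower-like families were applied to local algorithms in \cite{FLV}.

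\section{Conclusion and further research}\label{s:concl}

With a known bound on the translations, $O(n^2)$ summands give a nearly optimal rate, and each further $6n^2$ summands divide the excess $\eta$ in the exponent by about $2n/3$. With an unknown bound, in high dimension and at polynomial width, the excess is at least $n/(3m)$. In this regime the non-adaptivity observed in \cite{Dzh} cannot be removed, without a loss in the exponent, by any choice of continuous inner functions.

We do not claim that Theorem~\ref{t:unknown} is sharp. In particular, we do not know whether a fixed matrix of polynomial width can attain any power of $C$ in every dimension. We also do not know whether the restriction on $m$ in Corollary~\ref{c:main}(b) can be relaxed to an exponential one for general matrices. For a known bound, it remains open whether $o(n^2)$ summands can give an error that is a power of $C$, and whether polynomially many can give $O(C^{1/n})$.

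\begin{thebibliography}{99}

\bibitem{Arnold} V.\,I. Arnold. On functions of three variables. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 679--681.

\bibitem{Kolmogorov} A.\,N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{KAN} Z. Liu et al. KAN: Kolmogorov--Arnold Networks. \emph{ICLR} (2025). arXiv:2404.19756.

\bibitem{Vitushkin} A.\,G. Vitushkin. On Hilbert's thirteenth problem and related questions. \emph{Russ. Math. Surv.} 59 (2004), 11--25.

\bibitem{Lorentz} G.\,G. Lorentz. Metric entropy, widths, and superpositions of functions. \emph{Amer. Math. Monthly} 69 (1962), 469--485.

\bibitem{SH} J. Schmidt-Hieber. The Kolmogorov--Arnold representation theorem revisited. \emph{Neural Networks} 137 (2021), 119--126.

\bibitem{BG} J. Braun and M. Griebel. On a constructive proof of Kolmogorov's superposition theorem. \emph{Constr. Approx.} 30 (2009), 653--675.

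\bibitem{Kurkova} V. K\r{u}rkov\'a. Kolmogorov's theorem is relevant. \emph{Neural Comput.} 3 (1991), 617--622.

\bibitem{IP} B. Igelnik and N. Parikh. Kolmogorov's spline network. \emph{IEEE Trans. Neural Networks} 14 (2003), 725--733.

\bibitem{DS} R. Demb and D. Sprecher. A note on computing with Kolmogorov superpositions without iterations. \emph{Neural Networks} 144 (2021), 438--442.

\bibitem{SCTW} L. Song, Z. Cheng, J.\,D. Toscano and L.-L. Wang. Explicit construction of approximate Kolmogorov superpositions with $C^2$ smoothness. arXiv:2508.04392.

\bibitem{DF} S.\,V. Dzhenzher and M.\,H. Freedman. Kolmogorov--Arnold stability. \emph{Adv. Theor. Math. Phys.} 29 (2025), 2285--2303. arXiv:2504.05255.

\bibitem{Dzh} S.\,V. Dzhenzher. Kolmogorov--Arnold against bounded translations (2026). arXiv:2608.30710.

\bibitem{Dzh2} S.\,V. Dzhenzher. Kolmogorov--Arnold stability under random translations (2026). arXiv:2612.34238.

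\bibitem{ER} P. Erd\H{o}s and R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35 (1960), 85--90.

\bibitem{Harris} L.\,A. Harris. Banach algebras with involution and M\"obius transformations. \emph{J. Funct. Anal.} 11 (1972), 1--16.

\bibitem{Sternfeld} Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. \emph{Israel J. Math.} 50 (1985), 13--53.

\bibitem{Awerbuch} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM} 32 (1985), 804--823.

\bibitem{BJJ} T. Banakh, E. Jab\l o\'nska and W. Jab\l o\'nski. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\R^n$. \emph{Topol. Methods Nonlinear Anal.} 54 (2019).

\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC} (2000), 80--86.

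\bibitem{FLV} E. Fischer, O. Lachish and Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. \emph{FOCS} (2015).

\end{thebibliography}

\end{document}
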